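# How Fast Must the Inner Loop Be? Sharp Bandwidth Exponents for Obstacle-Aware Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity tracking feedback of Sawant and Tayebi keeps a double integrator collision-free from every initial velocity by means of a damping gain of order $1/d$, where $d$ is the distance to the obstacles. We ask what remains of this guarantee when the commanded acceleration is delivered by a first-order inner loop. If the bandwidth of that loop is constant, no distance-dependent damping gain preserves the guarantee, even in a ball. For the gain $1/d$ and the bandwidth $Kd^{-p}$, we find the critical exponent for bounded free spaces. It is $3/2$ for smooth boundaries, $2$ for arbitrary boundaries, and $1+1/(1+\alpha)$ for $C^{1,\alpha}$ boundaries. At or above it, every sufficiently large $K$ gives safety from all initial states and almost global asymptotic stability, for $C^2$ planners with bounded derivatives that satisfy boundary, equilibrium and chain recurrence conditions. Below it, there is a planar free space in which safety fails for arbitrarily large $K$.

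## I. Introduction

Feedback motion planners such as those of [2], [3] prescribe a velocity that leads a robot to its target around obstacles. A robot with inertia needs a further mechanism to follow this velocity safely. In [4] and [5], collisions of second-order systems are prevented by damping terms that become singular at contact. In [1], a damping gain of order $1/d$ is used to transfer the safety and stability of a kinematic planner to a double integrator, and [6] treats the corresponding problem on the sphere. The guarantee in [1] holds for *every* initial velocity, although the gain depends only on position.

On a physical robot, including the quadrotor flown in [1], the commanded acceleration is produced by an inner loop. A singular gain asks more and more of that loop as an obstacle is approached.

The effect of inner dynamics on safety has mainly been studied for nonsingular controllers. In [7], barrier functions are made robust to unmodeled input dynamics. In [8], sufficiently fast tracking of a safe velocity is shown to preserve safety for suitably bounded initial errors. The closest result is [9], where a Lipschitz safe controller is shown to tolerate a sufficiently fast inner loop on an invariant set that restricts the initial state. Reference governors [10], backstepping [11] and small-gain designs [12] handle higher-order dynamics, again on restricted sets of initial states. These results do not determine whether the unrestricted guarantee of [1] survives an inner loop.

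Time-scale separation suggests that a bandwidth equal to a large multiple of the damping gain should be enough. We show that it is not, and determine the correct order. The contributions are the following.

1. With constant bandwidth, every distance-dependent damping gain fails in finite time for sufficiently fast launches from the center of a ball, with the planner $v_d(x)=-x$ (Theorem 1).
2. In a bounded free space with $C^{1,\alpha}$ boundary, the bandwidth $Kd^{-p}$ with $p\ge1+1/(1+\alpha)$ and $K$ large restores global safety and almost global stability for planners satisfying P1–P4 below. The exponent $2$ requires no boundary regularity (Theorem 2).
3. These exponents cannot be lowered, already in the plane. In particular, $3/2$ is needed even for $C^\infty$ boundaries (Theorem 3).

Sections II and III give the notation and the problems. Section IV treats constant and distance-dependent bandwidths, Section V gives the examples proving sharpness, and Section VI concludes. Proofs are in the Appendix.

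## II. Notations and preliminaries

The free space $\mathcal X\subset\mathbb R^n$ is a bounded open set of diameter $D$, and $d(x)$ is the distance from $x$ to $\mathcal X^c$. If $q\in\mathcal X^c$ is a closest point to $x\in\mathcal X$, we call $\eta=(x-q)/d(x)$ a *normal* at $x$. It need not be unique.

Along a $C^1$ curve, $d(x(t))$ is locally Lipschitz. Wherever it is differentiable, $\dot d=\eta^\top\dot x$ for every normal, because $d(x(s))\le\|x(s)-q\|$ with equality at $s=t$.

A point $q$ is *chain recurrent* for a flow $\Phi$ if, for all $\varepsilon,T>0$, there are points $q=x_0,\dots,x_j=q$, with $j\ge1$, and times $t_i\ge T$ such that $\|\Phi(t_i,x_i)-x_{i+1}\|<\varepsilon$. An equilibrium is *almost globally asymptotically stable* if it is asymptotically stable and attracts Lebesgue almost every initial state.

## III. Problem statement

The regularity of the obstacles is measured by an exponent $\alpha\in[0,1]$.

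**Assumption 1.** There is $\kappa\ge0$ such that, for all $x,x'\in\mathcal X$ and every closest point $q$ to $x$, with normal $\eta$,
$$\eta^\top(x'-q)\ge-\kappa\|x'-q\|^{1+\alpha}.$$

Every open set satisfies this with $\alpha=0$ and $\kappa=1$. Every bounded $C^{1,\alpha}$ domain satisfies it with exponent $\alpha$. We write
$$\theta=\frac1{1+\alpha}\in[\tfrac12,1],\qquad p_\alpha=1+\theta .$$

A planner $v_d:\mathcal X\to\mathbb R^n$, with Jacobian $M_d$, is *admissible* if it has the following properties.

- **P1.** There are $\mu,\delta_d>0$ such that $v_d(x)^\top\eta\ge\mu$ for every normal at every $x$ with $d(x)\le\delta_d$.
- **P2.** The field $v_d$ is $C^2$, and it is bounded together with its first and second derivatives.
- **P3.** Its zeros form a finite set $\mathcal E\cup\{x_d\}$. The matrix $M_d(x_d)$ is Hurwitz, and $M_d$ has an eigenvalue with positive real part at each point of $\mathcal E$.
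- **P4.** Every chain recurrent point of $\dot x=v_d(x)$ is a zero of $v_d$.

These follow [1, Problem 2]. We require more of the derivatives of $v_d$, and we do not require unique closest points.

The velocity tracking feedback (VTF) of [1] is
$$u(x,v)=-\lambda(d(x))\,(v-v_d(x))+M_d(x)v, \tag{1}$$
where
$$\lambda\in C^1(0,\infty),\qquad\lambda>0,\qquad\lambda(d)=k_d/d\ \text{ for } d\le\epsilon_1, \tag{2}$$
for some $k_d,\epsilon_1>0$. We pass this command through an inner loop of bandwidth $\omega$:
$$\dot x=v,\qquad\dot v=a,\qquad\dot a=\omega(d(x))\,\big(u(x,v)-a\big). \tag{3}$$
For the gains considered below, the right-hand side is locally Lipschitz. System (3) is *globally safe* if every solution starting in $\mathcal X\times\mathbb R^{2n}$ exists and stays in that set for all $t\ge0$. Thus it neither collides nor blows up in finite time.

**Problem 1.** For constant $\omega$, can (2) be replaced by a gain that makes (3) globally safe?

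**Problem 2.** For the gain (2) and $\omega(d)=Kd^{-p}$, which exponents $p\ge0$ give global safety and almost global stability for large $K$?

## IV. Inner-loop design

### A. Constant bandwidth: Problem 1

**Theorem 1.** *Let $\mathcal X$ be the open unit ball in $\mathbb R^n$, let $v_d(x)=-x$, and let $\omega>0$ be constant. Let $\lambda:(0,1]\to[0,\infty)$ be any locally Lipschitz function. For a unit vector $e$, the maximal existence time of the solution of (3) from $(x,v,a)=(0,Ve,0)$ is finite for all large $V$, and it tends to zero as $V\to\infty$.*

*Proof.* See Appendix A.

No growth or monotonicity condition is imposed on $\lambda$. Stronger damping therefore cannot compensate for the lag.

### B. Distance-dependent bandwidth: Problem 2

**Lemma 1.** *Suppose that Assumption 1, P1, P2 and (2) hold, and let $\omega=Kd^{-p}$ with $p\ge p_\alpha$. There are $K_0$ and $C_0$, depending only on $D,\alpha,\kappa,p,\lambda$ and the bounds in P2, such that the following hold for $K\ge K_0$.*

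1. *System (3) is globally safe, and $v$ is bounded along each solution.*
2. *Each solution eventually satisfies $\|v-v_d(x)\|\le C_0/K$ and $d(x)\|a-M_d(x)v\|\le C_0/K$.*
3. *If also $K\ge2C_0/\mu$, each solution eventually satisfies $d(x)\ge\delta_d$.*

*Proof.* See Appendix B.

The proof decouples (3) by a scalar Riccati equation, in the spirit of Chang's transformation [13], modified at times when the robot leaves an obstacle quickly. The speed of departure is then bounded by the interpolation argument behind the inequalities of Landau and Glaeser [14], adapted to unbounded damping.

**Theorem 2.** *Suppose that Assumption 1 and (2) hold, that $v_d$ is admissible, and that $\omega=Kd^{-p}$ with $p\ge p_\alpha$. For all sufficiently large $K$, system (3) is globally safe and $(x_d,0,0)$ is almost globally asymptotically stable on $\mathcal X\times\mathbb R^{2n}$.*

*Proof.* See Appendix C.

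The required $K$ does not depend on the initial state.

## V. Examples below the critical exponent

**Theorem 3.** *Let $\alpha\in[0,1]$ and $0\le p<p_\alpha$, let $\lambda$ satisfy (2), and let $K_1,K_2,\dots$ be any positive numbers. There are a bounded planar domain with $C^{1,\alpha}$ boundary ($C^1$ if $\alpha=0$, and $C^\infty$ if $\alpha=1$) and a smooth admissible planner with a single zero such that, for every $j$, system (3) with $\omega=K_jd^{-p}$ is not globally safe. More precisely:*

1. *if $p<1$, some solution reaches the boundary in finite time;*
2. *if $p\ge1$, some solution has unbounded speed on a bounded time interval.*

*Proof.* See Appendix D.

Taking $K_j=j$ and using Theorem 2 answers Problem 2.

**Corollary 1.** *Fix $\alpha\in[0,1]$, $p\ge0$ and a gain (2). Then $p\ge p_\alpha$ if and only if, for every bounded free space satisfying Assumption 1 and every admissible planner, system (3) with $\omega=Kd^{-p}$ is globally safe for all sufficiently large $K$.*

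**Remark 1.** The following heuristic, which the proofs do not rely on, explains the exponent. A robot skims a $C^{1,\alpha}$ bump at speed $V$ and clearance $d$ for a time of order $d^\theta/V$. The inner loop just keeps up when $V\approx d^{\theta-p}$, and the robot then leaves with a braking acceleration of order $V/d$. This is much larger than $V^2$ exactly when $p<1+\theta$, in which case the robot is thrown back faster than it arrived. Appendix D arranges infinitely many such passes in finite time. The motion resembles Fermi acceleration [15] and the noncollision singularities of celestial mechanics [16].

## VI. Conclusion

For the VTF controller with a first-order inner loop, safety from every initial state requires an unbounded bandwidth of higher order than the damping gain. Among power laws, the sharp order is $d^{-3/2}$ for smooth bounded free spaces and $d^{-2}$ for arbitrary bounded ones.

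The negative results use large initial velocities or accelerations, so they are consistent with guarantees on restricted initial sets such as [9]. Theorem 3 constructs particular solutions, and we do not claim that failure has positive measure. Input saturation, higher-order inner loops and unbounded free spaces are not covered.

## Appendix

### A. Proof of Theorem 1

The solution stays on the line spanned by $e$, so we regard $x$ as a scalar in $(-1,1)$. With $b(x)=\omega\lambda(1-|x|)$,
$$\dddot x+\omega\ddot x+(b+\omega)\dot x+bx=0 .$$
Let $U$ be the even convex function with $U(0)=U'(0)=0$ and $U''=b+\omega$. Define
$$c=\ddot x+\omega\dot x+U'(x),\qquad H=\tfrac12\dot x^2+U(x)-cx,\qquad J=\tfrac12V^2+\int_0^tU''(x(s))\,ds .$$
Then $\dot c=-bx$ and $\dot H=bx^2-\omega\dot x^2$. For $V\ge2\omega$, it follows that $|c|\le J$, $H\le J$ and $\dot x^2\le4J$.

Suppose that the solution exists on $[0,\bar t\,]$, where $\bar t\le1/(32\omega)$. We have $bx^2\ge U''/4-\max_{|x|\le1/2}U''$, and $\omega\int_0^t\dot x^2\le J(t)/8$. Hence, for large $V$,
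$$H\ge J/8\quad\text{on }[0,\bar t\,].$$
In particular, the zeros of $x$ are simple.

Between zeros, let $w=\sqrt{|x|}$. Since $xU'\ge U$,
$$\ddot w+\omega\dot w=\frac{cx-xU'-\dot x^2/2}{2|x|^{3/2}}\le-\frac H2\le-\frac J{16}.$$
On an interval $[s,s+l]$ without zeros, multiply by $(t-s)^2(s+l-t)^2$ and integrate by parts. Since $0\le w\le1$ and $\omega l\le1$, this gives $l\le C/\sqrt{J(s)}$, with $C$ an absolute constant.

Let $0=s_0<s_1<\cdots$ be the zeros at which $\dot x>0$, and put $J_i=J(s_i)$. The cycle $[s_i,s_{i+1}]$ lasts at most $C/\sqrt{J_i}$. Call it *large* if $J_{i+1}\ge9J_i/8$. By summing a geometric series, the large cycles and the final incomplete cycle last at most $C/V$ in total.

Consider any other cycle. It has turning points $x_+>0>x_-$, at which $cx=U-H$. Suppose that $U<J_i/16$ at both. Then $c<-J_i/16$ at the first and $c>J_i/16$ at the second. Since $|\dot c|\le\dot J$, the cycle would be large. Hence the cycle reaches a point where
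$$U\ge J_i/16\ge J_{i+1}/18.$$
If $U$ is bounded, there are no such cycles for large $V$. Otherwise, define $r_i\in(0,1)$ by $U(r_i)=J_i/18$. During the cycle, $|x|$ goes from $0$ to at least $r_{i+1}$. Using convexity in the last step,
$$U'(r_{i+1})\le\int_{s_i}^{s_{i+1}}|\dot x|\dot J\,dt\le2\sqrt{J_{i+1}}\,(J_{i+1}-J_i)\le36\sqrt{J_{i+1}}\,U'(r_{i+1})(r_{i+1}-r_i).$$
So this cycle lasts at most $C(r_{i+1}-r_i)$.

Summing gives $\bar t\le C/V+C(1-r_0)$, where the second term is absent if $U$ is bounded. This bound tends to zero as $V\to\infty$. ∎

### B. Proof of Lemma 1

Constants $C$ depend only on the data listed in the lemma. Put $\bar v=\sup\|v_d\|$ and $L=\sup\|M_d\|$. For $0<d\le D$,
$$\frac1{Cd}\le\lambda\le\frac Cd,\qquad|\lambda'|\le\frac{C\lambda}d,\qquad d^{-1}+d^{-1-\theta}\le\frac{C\omega}K. \tag{4}$$
Take $K$ large enough that $\omega\ge16\lambda$ and $\omega d\ge16\bar v$. Fix a solution with maximal interval $[0,T)$, and evaluate $d,\lambda,\omega$ along it.

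*1) Decoupling.* Let $\ell=-\dot\lambda/\lambda$. Set $\chi=\ell$ where $\ell>\omega/4$, and $\chi=0$ elsewhere. Let $\gamma$ be the absolutely continuous solution of
$$\dot\gamma=\omega(\lambda-\gamma)+\gamma^2-\chi\gamma$$
that equals $\lambda$ at $t=0$. The ratio $\vartheta=\gamma/\lambda$ satisfies
$$\dot\vartheta=\omega(1-\vartheta)+\lambda\vartheta^2+(\ell-\chi)\vartheta. \tag{5}$$
It remains positive. Since $\ell-\chi\le\omega/4$, the right-hand side is negative near $\vartheta=2$. Thus $\gamma$ exists on $[0,T)$, and $0<\gamma\le2\lambda\le\omega/8$.

Put $z=v-v_d(x)$, $f=M_d(x)v$ and $y=a+\gamma z$. Substitution in (3) gives
$$\dot z=-\gamma z+y-f,\qquad\dot y=-(\omega-\gamma)(y-f)-\chi\gamma z. \tag{6}$$

*2) The main estimate.* Define
$$S=8\max\{D,1\},\qquad\varepsilon=\frac1{16S},\qquad R_0=\max\Big\{1,4\bar v,\frac{16L}\varepsilon\Big\},$$
and let $N=\max\{\|z\|,\sqrt{\|y\|/\varepsilon}\}$. Suppose that $R\ge R_0$, $t\ge S/R$, and $N\le R$ on $[t-S/R,t]$. We claim that, for $K$ large independently of $R$,
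$$\|z(t)\|\le\frac R2,\qquad\frac d{dt}\|y\|\le-(\omega-\gamma)\Big(\|y\|-\frac{\varepsilon R^2}4\Big), \tag{7}$$
where the second inequality holds at almost every such $t$.

On this interval, $\|v\|\le2R$, $\|f\|\le\varepsilon R^2/8$ and $\|y-f\|\le2\varepsilon R^2$. Let $E(r)=\exp\int_r^t\gamma\ge1$. Solving the first equation of (6) backward from $t$ gives
$$\|v(r)-E(r)z(t)\|\le E(r)\big(\bar v+2\varepsilon R^2(t-r)\big).$$
Given $0<h\le S/R$, choose $s\in[t-h,t)$ with $\int_s^tE=h$. Integrating over $[s,t]$,
$$\|x(t)-x(s)-hz(t)\|\le h(\bar v+2\varepsilon R^2h). \tag{8}$$
The choice $h=S/R$ yields $\|z(t)\|\le DR/S+\bar v+2\varepsilon SR\le R/2$.

Next write $d=d(x(t))$ and choose $h=d^\theta/R$. Then (8) gives $\|x(t)-x(s)\|\le d^\theta$. Assumption 1, with $x=x(t)$ and $x'=x(s)$, gives
$$\eta^\top(x(t)-x(s))\le d+\kappa(d+d^\theta)^{1+\alpha}\le Cd .$$
Using (8) again, together with $\theta\ge1-\theta$, we obtain
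$$\dot d=\eta^\top v\le CRd^{1-\theta}+2\bar v. \tag{9}$$

If $d\le\epsilon_1$, then (9) gives $\ell=\dot d/d\le CRd^{-\theta}+\omega/8$. By the definition of $\chi$, this implies $\chi\le2CRd^{-\theta}$. If $d>\epsilon_1$, a bound of the same form follows from (4). Therefore, for large $K$,
$$\chi\gamma\|z\|\le CR^2d^{-1-\theta}\le\frac{C\omega R^2}K\le(\omega-\gamma)\frac{\varepsilon R^2}8 .$$
Together with (6), this proves (7).

*3) Proof of Claim 1.* Fix $t_1\in(0,T)$ and take $R\ge\max\{R_0,S/t_1,2\max_{[0,t_1]}N\}$. As long as $N\le R$, (7) gives $N\le R/2$. By continuity, $N\le R/2$ on all of $[0,T)$. In particular, $v$ is bounded.

Suppose that $T<\infty$. Then $x(t)$ has a limit. If that limit were in $\mathcal X$, then $a=y-\gamma z$ would be bounded and the solution could be continued. Hence $d\to0$.

Since $p>1$, we have $|\ell|\le CR/d\le\omega/4$ near $T$. There $\chi=0$, and (5) gives
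$$\dot\vartheta\ge\omega(1-5\vartheta/4). \tag{10}$$
Thus $\gamma d$ is bounded below by a positive constant. By (6), $\frac d{dt}\|z\|\le-\gamma\|z\|+2\varepsilon R^2$, so $\int_0^T\|z\|/d\,dt<\infty$. On the other hand, P1 gives $\dot d\ge-\|z\|$ near $T$. Hence $\ln d$ is bounded below, a contradiction.

*4) Proof of Claims 2 and 3.* If $R\ge R_0$ and $R>\limsup N$, then (7) gives $\limsup N\le R/2$. It follows that $\limsup N<R_0$.

For large $K$ we therefore have, eventually, $|\ell|\le C/d\le\omega/4$. Then $\chi=0$, and (10) shows that eventually $\gamma\ge\lambda/2$. Moreover $\|a\|\le C/d$, so P2 and (4) give $\|\dot f\|\le C\omega/K$. The two equations in (6) now give, in turn, $\|y-f\|\le C/K$ and $\|z\|\le C/K$ at all large times. Since $a-f=y-f-\gamma z$, Claim 2 follows.

If $C_0/K\le\mu/2$, then at large times $\dot d\ge\mu/2$ whenever $d\le\delta_d$. This proves Claim 3. ∎

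### C. Proof of Theorem 2

Safety is Claim 1 of Lemma 1. The rest of the proof has two parts.

**Part 1.** Fix a small $\rho>0$. We show that, for large $K$, every solution eventually stays within $\rho$ of a single zero of $v_d$. This is the usual upper semicontinuity argument for chain recurrence [17].

The set $\mathcal K=\{d\ge\delta_d\}$ is compact. It is forward invariant for the planner by P1, and $v_d$ is Lipschitz on it. By Lemma 1, solutions eventually remain in $\mathcal K$ and satisfy $\|\dot x-v_d(x)\|\le C_0/K$.

Suppose that, along a sequence $K_j\to\infty$, there are solutions whose positions have limit points $q_j$ at distance at least $\rho/2$ from the zeros. We may assume $q_j\to q$. Given $\varepsilon,T>0$, choose two late times, at least $T$ apart, at which the $j$th solution is within $1/j$ of $q_j$. Divide the interval between them into pieces with lengths in $[T,2T]$. Take the positions at the division times, and replace the first and last by $q$. By Gronwall's inequality, these points form an $(\varepsilon,T)$-chain when $j$ is large. Thus $q$ is chain recurrent, contradicting P4.

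So each solution eventually stays within $\rho$ of one zero $x^*$. By Claim 2 of Lemma 1, for large $K$ its full state eventually stays in a closed ball $\mathcal B$ of radius $C\rho$ about $(x^*,0,0)$.

**Part 2.** Put $\zeta=(x-x^*,v)$, and let $\lambda^*,\omega^*$ be the values of the gains at $x^*$. Write $u=\mathcal L\zeta+g(\zeta)$, where
$$\mathcal L\zeta=-\lambda^*\big(v-M_d(x^*)(x-x^*)\big)+M_d(x^*)v .$$
The remainder $g$ has Lipschitz constant $O(\rho)$ on $\mathcal B$. This does not require differentiability of $d$, because $(\lambda-\lambda^*)(v-v_d)$ is a product of Lipschitz functions vanishing at $\zeta=0$.

With $w=a-\mathcal L\zeta$, system (3) becomes
$$\dot\zeta=J\zeta+(0,w),\qquad\dot w=-\omega^*\big(w+G(\zeta,w)\big).$$
The eigenvalues of $J$ are $-\lambda^*$ and those of $M_d(x^*)$. The function
$$G=(\omega/\omega^*-1)w-(\omega/\omega^*)g+\mathcal L\big(J\zeta+(0,w)\big)/\omega^*$$
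has Lipschitz constant $O(\rho+1/K)$ on $\mathcal B$.

Choose a small $\nu\ne0$ for which $J-\nu I$ has no eigenvalue on the imaginary axis. If $x^*=x_d$, take $\nu<0$ with $J-\nu I$ Hurwitz. Otherwise, take $\nu>0$ such that $J-\nu I$ has an eigenvalue with positive real part. By the inertia theorem [18], there is a symmetric $P$ with
$$(J-\nu I)^\top P+P(J-\nu I)\succeq2I,$$
whose numbers of positive and negative eigenvalues equal the numbers of eigenvalues of $J-\nu I$ in the right and left half-planes.

For the difference $(\Delta\zeta,\Delta w)$ of two solutions in $\mathcal B$, define
$$Q=\Delta\zeta^\top P\Delta\zeta-\frac{1+\|P\|^2}{\omega^*}\|\Delta w\|^2 .$$
Differentiation and Young's inequality give, for small $\rho$ and large $K$,
$$\dot Q-2\nu Q\ge\big(1-O(\rho+1/K)\big)\big(\|\Delta\zeta\|^2+\|\Delta w\|^2\big)\ge0 .$$

At $x_d$, the form $-Q$ is positive definite and decays exponentially. Comparing with the equilibrium solution proves asymptotic stability, and also convergence of every solution that stays in $\mathcal B$.

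At $x^*\in\mathcal E$, two solutions that stay in $\mathcal B$ forever must have $Q\le0$, since otherwise $Q$ would be unbounded. Choose $\zeta_0$ with $\zeta_0^\top P\zeta_0>0$. The closed set of states whose solutions stay in $\mathcal B$ meets each line parallel to $(\zeta_0,0)$ at most once, so it is null by Fubini's theorem. Its preimages under the flow at integer times are also null, because the backward flow is locally Lipschitz. Together with Part 1, this proves the theorem. ∎

### D. Proof of Theorem 3

*1) The case $p<1$.* Take the unit disc with $v_d(x)=-x$, and the radial solution from $(0,Ve,0)$. Constants may now depend on $K$. While $V/2\le v\le2V$, we have $|u|\le CV/d$, and hence
$$|a(t)|\le\int_0^t\omega|u|\,ds\le C\int_0^{x(t)}(1-r)^{-1-p}\,dr .$$
Since $p<1$, the right-hand side is an integrable function of $x\in(0,1)$. Therefore $|v-V|\le C/V$. For large $V$ the assumed bounds on $v$ persist, and the robot reaches the boundary.

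*2) Setup for $p\ge1$.* If $\alpha=0$, replace it by a small positive exponent for which still $p<p_\alpha$. Thus $\theta\in[1/2,1)$ and $\sigma:=1+\theta-p\in(0,\theta]$.

We first treat one value of $K$, in a domain $\{x_2>F(x_1)\}$, with $v_d=(0,1)$ and $\lambda=k_d/d$. Step 6 produces the bounded domain. A curve $x(t)=(\xi(t),t)$ solves (3) exactly when the scalars $v=\dot\xi$ and $a=\ddot\xi$ satisfy
$$\dot a=-\omega a-bv,\qquad\omega=Kd^{-p},\qquad b=k_dKd^{-1-p}. \tag{11}$$

For $i\ge0$ and a small $\delta>0$, put
$$c_i=(-1)^i(1-2^{-i-1}),\qquad r_i=2^{-i-4},\qquad\kappa_i=\delta e^{-i^2}.$$
The intervals $Z_i=[c_i-r_i,c_i+r_i]$ are disjoint. Choose a smooth partition of unity $(\psi_i)$ on $(-1,1)$ such that $\psi_i=1$ on $Z_i$, $\psi_i$ is supported between the two neighboring intervals, and $|\psi_i^{(j)}|\le C_j2^{ij}$. The floor is
$$F(\xi)=\sum_i\psi_i(\xi)\big(h_i-\kappa_i|\xi-c_i|^{1+\alpha}\big),$$
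with heights $h_i$ to be chosen. On the convex hull $I_m$ of $Z_{m-1}\cup Z_m$, it depends only on $h_0,\dots,h_m$.

Given $V>1$ and $\nu>0$, define
$$A=V^{2+3\nu},\qquad\varepsilon=A^{-1/(2-\sigma)},\qquad\tau=V^{-1-4\nu},\qquad\rho=V^{-4\nu}.$$
Fix $\nu$ so small that each of
$$V^{16\nu-1},\qquad\varepsilon V^{1+5\nu},\qquad\tau^{\sigma-2}V^{-2},\qquad\varepsilon^\theta V^{3\nu},\qquad\varepsilon^{-1}V^{-1/(1-\theta)} \tag{12}$$
is a negative power of $V$. This is possible because it holds at $\nu=0$, where $1<2/(2-\sigma)<2\le1/(1-\theta)$. In particular, $\varepsilon\le\tau$.

Stage $m\ge1$ starts at a time $s_m$ under the following hypothesis.

> **(H$_m$)** The heights $h_i$, $i<m$, have been chosen, and $s_m-h_i\ge V_m^{-1-4\nu}$. At time $s_m$, the velocity $v$ is zero and $a$ points toward the origin with magnitude $V_m^2$. The position $\xi_m=\xi(s_m)$ lies beyond $c_{m-1}$, as seen from the origin, by a distance in $[2V_m^{-4\nu},r_{m-1}/2]$.

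Start with $s_1=0$, $h_0=-1/V_1$, $\xi_1=c_0+r_0/2$ and $V_1$ large. We shall obtain (H$_{m+1}$) together with
$$V_{m+1}\ge V_m^{1+\nu},\qquad s_{m+1}-s_m\le4/V_m,\qquad|h_m-s_m|\le3/V_m. \tag{13}$$

In stage $m$, set $V=V_m$. Write $X\lesssim Y$ for $X\le Ce^{Cm^2}Y$, with $C$ independent of $m$ and $V_1$, and write $X\asymp Y$ when both directions hold. This notation absorbs powers of $m$, $1/r_m$ and $1/\kappa_m$. Since $V_m\ge V_1^{(1+\nu)^{m-1}}$, any quantity $\lesssim V^{-c}$ with $c>0$ is small, uniformly in $m$, once $V_1$ is large. By symmetry we assume $c_m>0$.

*3) Choice of $h_m$.* Define
$$G_m=\varepsilon+\kappa_m|\xi-c_m|^{1+\alpha},\qquad G_i=\tau+\kappa_m|\xi-c_i|^{1+\alpha}\quad(i<m),\qquad G=\min_{i\le m}G_i .$$
For a trial value $h\in[s_m-\varepsilon,s_m+3/V]$ of $h_m$, let $d_h(\xi,t)$ be the distance to the set $\{(\xi',t'):\xi'\in I_m,\ t'\le F(\xi')\}$. Solve (11) with $d$ replaced by
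$$\tilde d=\max\{d_h,G/4\}.$$
The coefficients are bounded and Lipschitz in $(\xi,t,h)$, so the solution is global and depends continuously on $h$. Step 5 will show that, for the chosen $h$, this replacement changes nothing.

While $v>0$, we may use $\xi$ as the integration variable. Scaling the integrals of $G_i^{-1-p}$ and $G_i^{-p}$ gives
$$\int b\,d\xi\lesssim A,\qquad\int\omega\,d\xi\lesssim\varepsilon A,\qquad\int_{\xi\le c_m}(c_m-\xi)\,b\,d\xi\lesssim\tau^{\sigma-2}+\varepsilon^\theta A. \tag{14}$$
As long as also $\int_{s_m}^t\omega\le1/4$, variation of constants gives
$$\tfrac34V^2-\int_{\xi_m}^\xi b\ \le\ a\ \le\ V^2-\tfrac34\int_{\xi_m}^\xi b. \tag{15}$$

We have $v^2/2=\int a\,d\xi$ and $1\le c_m-\xi_m\le2$. For $\xi_m\le r\le\xi\le c_m$, we also have $\xi-r\le(\xi-\xi_m)(c_m-r)$. By (12), the last integral in (14) is at most $V^2/4$. Integrating (15) therefore gives
$$V^2(\xi-\xi_m)\le v^2\le4V^2\qquad(\xi\le c_m). \tag{16}$$
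In particular, the elapsed time is less than $3/V$.

Where $\xi\le c_{m-1}-\rho$, we have $\omega\lesssim\rho^{-4}$. On the rest of this part of the path, (H$_m$) and (16) give $v\ge V^{1-2\nu}$. Hence
$$\int\omega\,dt\lesssim V^{16\nu-1}+\varepsilon V^{1+5\nu}. \tag{17}$$
This is small by (12), so the provisional condition $\int\omega\le1/4$ persists.

The solution thus first reaches $c_m$ at a time $t(h)\in(s_m,s_m+3/V)$, with speed in $[V,2V]$. The crossing is transversal, so $t(h)$ is continuous. The function $t(h)-h-\varepsilon$ has opposite signs at the two ends of the trial interval. Choose $h_m$ to be one of its zeros, and put $t_m=t(h_m)=h_m+\varepsilon$.

*4) Reversal.* On $[c_m-\varepsilon^\theta,c_m]\subset Z_m$, both $t-F(\xi)$ and $G$ are at most $2\varepsilon$. So $\tilde d\le2\varepsilon$ there, and
$$\int_{\xi_m}^{c_m}b\,d\xi\gtrsim\varepsilon^{\theta-1-p}=A.$$
By (14) and (15), $-a\asymp A$ after $t_m$, as long as $v>0$ and $\int\omega\le1/4$.

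The latter condition again persists. For $c_m\le\xi\le c_m+\rho$, we have $v\ge V/2$, because $A\rho=V^{2-\nu}$. For $\xi\ge c_m+\rho$, we have $\omega\lesssim\rho^{-4}$, and the time spent is at most $1/V$. So (17) remains valid.

Consequently $v$ vanishes at a time $s_{m+1}$, and
$$s_{m+1}-t_m\asymp V^{-1-3\nu},\qquad\xi(s_{m+1})-c_m\asymp V^{-3\nu},\qquad V_{m+1}^2:=-a(s_{m+1})\asymp V^{2+3\nu}.$$
Since $h_i\le t_m$ for all $i\le m$, these estimates give (13) and (H$_{m+1}$).

*5) The true distance.* By (13), $T=\lim s_m\le C/V_1$ and $|T-h_i|\le C/V_i$, where $V_0:=V_1$. Set $F=T$ outside $(-1,1)$. The $i$th summand of $F-T$ has $C^{1,\alpha}$ norm at most $C4^i(V_i^{-1}+\kappa_i)$. If $\alpha=1$, its $C^j$ norm is at most $C_j2^{ij}(V_i^{-1}+\kappa_i)$ for every $j$.

Thus $F$ is $C^{1,\alpha}$, and it is $C^\infty$ if $\alpha=1$. Choosing $\delta$ small and then $V_1$ large makes $F-T$ as small as desired in any one of these norms. In particular, we may assume $|F'|\le1/2$.

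During stage $m$, the vertical clearance $g=t-F(\xi)$ is a convex combination of the numbers
$$t-h_i+\kappa_i|\xi-c_i|^{1+\alpha},\qquad i\le m.$$
For $i<m$, this number is at least $G_i$. For $i=m$, it equals $G_m+t-t_m$. When $t\le t_m$, inequality (16), Young's inequality and the last entry of (12) give
$$t_m-t\le2(c_m-\xi)/V\le G_m/2 .$$
Hence $g\ge G/2$, and the true distance satisfies $g\ge d\ge g/2\ge G/4$.

At either endpoint $\xi'$ of $I_m$, we have $|\xi-\xi'|\ge r_m/2$ and
$$t-F(\xi')\le C/V_{m-1}+\kappa_{m-1}\le r_m/4.$$
Therefore $d\le g\le r_m/4+|\xi-\xi'|/2\le|\xi-\xi'|$. Every closest point thus has its abscissa in $I_m$, and $d=d_{h_m}=\tilde d$.

The concatenated stages form a solution of (3) on $[0,T)$ whose speed at $t_m$ is at least $V_m\to\infty$. After a downward translation by $T$, the floor is supported in $[-1,1]$ and the path lies in $[-1,1]^2$.

*6) One bounded domain for all $K_j$.* Round the corners of $(-3,3)\times(0,6)$ to obtain a smooth convex domain whose boundary contains $[-2,2]\times\{0\}$. Let $x_d=(0,5)$ and
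$$v_d(x)=\phi(x)\,(0,1)+(1-\phi(x))(x_d-x),$$
where $0\le\phi\le1$ is smooth, equals one on $[-1,1]^2$, and is supported in $(-2,2)^2$.

This field points strictly inward on the boundary, has Jacobian $-I$ at $x_d$, and satisfies $(x-x_d)^\top v_d\le-c\|x-x_d\|^2$ for some $c>0$. It is therefore admissible, and it remains so after a $C^1$-small change of the floor.

Choose disjoint intervals $[m_j-10l_j,m_j+10l_j]\subset(-1,1)$ with $0<2l_j\le\epsilon_1$. Measuring both length and time in units of $l_j$ preserves $v_d=(0,1)$ and $\lambda=k_d/d$, and replaces $K_j$ by $K_jl_j^{1-p}$. Let $F_j$ be the floor from Steps 2–5 for this last constant, and use
$$\sum_jl_jF_j\big((x_1-m_j)/l_j\big)$$
as the floor of the domain. By Step 5, the $F_j$ can be chosen so small that this series converges in $C^{1,\alpha}$ (in $C^\infty$ if $\alpha=1$) and is $C^1$-small.

The $j$th rescaled solution stays within $2l_j$ of its own piece of the floor. The remaining pieces and walls therefore do not affect its distance to the boundary. It is a solution of (3) with $K=K_j$, and its speed is unbounded in finite time. ∎
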